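# Facet-Defining Cover Inequalities for Knapsack Constraints with One Bounded Integer Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study knapsack constraints with positive integer data, $n$ binary variables, and one integer variable $0\le y\le M$ with coefficient $a_y$. For a minimal binary-integer cover $(W,K)$, Lejeune and Margot gave valid inequalities in which the variables of $W$ share a single coefficient. We derive a closed-form inequality that dominates theirs and that no dominating valid inequality improves by more than one unit in any coefficient. When $K\ge1$, we obtain a facet of the whole convex hull that dominates their inequalities, using $O(n^2\min\{M,a_y\})$ arithmetic operations. Finding any facet that cuts off a given minimal cover is NP-hard, and under the Strong Exponential Time Hypothesis the exponent of $\min\{M,a_y\}$ cannot be lowered. Nevertheless, for $K\ge1$ such a facet can be found in expected polynomial time when the right-hand side alone is drawn uniformly from the $a_y$ consecutive values associated with the cover.

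**Keywords:** binary-integer knapsack set, cover inequality, lifting, facet, computational complexity

## 1 Introduction

We consider integer linear programs in which a constraint defines a set of the form

$$X=\Big\{(x,y)\in\{0,1\}^n\times\mathbb Z:\ \sum_{j=1}^n a_jx_j+a_yy\le b,\ \ 0\le y\le M\Big\}. \tag{1}$$

Throughout, the data are positive integers with $a_j\le b$ for all $j$ and $a_yM\le b$. Hence $\operatorname{conv}(X)$ has dimension $n+1$.

Two extreme cases are well understood. If $M=1$, then $X$ is a 0-1 knapsack set. The lifting coefficients of a minimal cover inequality are then known in closed form up to one unit [6, 7], and a facet can be computed in $O(n^2)$ operations [21]. If both bounds on $y$ are removed, one obtains the unsplittable flow arc set, for which the $c$-strong and lifted cover inequalities give facets in polynomial time [5, 9, 13].

Lejeune and Margot [14] studied (1) itself. They introduced binary-integer covers $(W,K)$, where $W$ is a set of binary variables and $K$ is a value of $y$. Their Theorems 4.1 and 4.5 derive two valid inequalities from a minimal cover, called Families I and II. These inequalities ignore the binary variables outside $W$, and they may touch $\operatorname{conv}(X)$ in a single point.

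We strengthen these theorems as follows.

- For every minimal cover, a closed-form inequality dominates Families I and II. It is computed in $O(n\log n)$ operations, and every valid inequality dominating it differs from it by at most one unit in each coefficient (Theorem 4.1).
- If $K\ge1$, a facet of $\operatorname{conv}(X)$ dominating Families I and II is computed in $O(n(|W|+1)\min\{M,a_y\})$ operations (Theorem 4.7). For fixed $a_y$ this is quadratic, however large $M$, $b$ and the $a_j$ are.
- If $K\ge1$, such a facet is also computed in time that is polynomial on average over the $a_y$ right-hand sides associated with the cover. The other data are arbitrary, subject to the assumptions above (Theorem 4.9).
- In the worst case, finding any facet that cuts off a given minimal cover is NP-hard. Under the Strong Exponential Time Hypothesis (SETH), the exponent of $\min\{M,a_y\}$ above is optimal (Theorem 4.10).

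The positive results need only that $K$ be minimal for the given $W$. The facet results rest on a subadditivity property of the exact lifting problem, which holds with both bounds on $y$ in force (Lemma 4.4).

Section 2 states the problem, and Section 3 gives the basic facts on covers. Section 4 contains the new inequalities, their complexity, and a comparison with earlier work. Section 5 works through an example, and Section 6 concludes.

## 2 Problem Description

In the planning model of [14], the set (1) describes the time available to one ship in one period. The variable $y$ counts trips on a frequently used route, and each $x_j$ records a single trip to a distributor. The frequent route tends to be short, so small values of $a_y$ are of particular interest.

Write $N=\{1,\dots,n\}$, $c=a_y$, and $v(S)=\sum_{j\in S}v_j$ for a vector $v$. Given $W\subseteq N$ and $K\in\{0,\dots,M\}$, we look for valid inequalities

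$$I(\alpha):\qquad y+\sum_{j\in N}\alpha_jx_j\le K-1+\alpha(W),\qquad \alpha\in\mathbb R^n_+. \tag{2}$$

Each of them cuts off the *cover point*, at which $y=K$ and $x$ is the incidence vector of $W$.

We say that $I(\alpha')$ *dominates* $I(\alpha)$ if $\alpha'_j\le\alpha_j$ for $j\in W$ and $\alpha'_j\ge\alpha_j$ for $j\notin W$. In that case $I(\alpha')$ implies $I(\alpha)$ for all $x\in[0,1]^n$.

Operation counts refer to comparisons and arithmetic operations, including rounding, on numbers of polynomial length.

## 3 Binary-Integer Cover

**Definition 3.1** *Let $\lambda=a(W)+cK-b$. The pair $(W,K)$ is a* cover *if $\lambda>0$. A cover is* critical *if $\lambda\le c$. It is* minimal *if it is critical and $\lambda\le a_j$ for all $j\in W$.*

Covers and minimal covers are those of [14]. From now on $(W,K)$ is a critical cover. Put

$$U=M-K+1,\qquad q_j=\min\{U,\lceil a_j/c\rceil\},\qquad \rho_j=a_j-c(q_j-1)>0\qquad(j\in W).$$

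Note that $\rho_j\le c$ unless $a_j>cU$.

We encode a point of $\{0,1\}^n\times\{0,\dots,M\}$ by the triple $(S,Q,t)$, where

$$S=\{j\in W:x_j=0\},\qquad Q=\{j\notin W:x_j=1\},\qquad t=y-K+1\in[1-K,\,U].$$

For the coefficient vector under consideration, write $d_j=a_j-c\alpha_j$. The *slack* of the point in $I(\alpha)$ is $u=\alpha(S)-\alpha(Q)-t$. Its *residual capacity* is

$$b-\sum_{j\in N}a_jx_j-cy\;=\;a(S)-a(Q)-c(t-1)-\lambda\;=\;c(u+1)+d(S)-d(Q)-\lambda. \tag{3}$$

A vector $\pi\in\mathbb Z^W$ is *admissible* if $0\le\pi\le q$ and $I(\pi)$ is valid, the coefficients outside $W$ being zero. An *extension* of $\pi$ is a vector $\alpha\in\mathbb Z^n_+$ that agrees with $\pi$ on $W$.

**Lemma 3.2** *An integer vector $0\le\pi\le q$ is admissible if and only if*

$$d(S)<\lambda\quad\text{for all }S\subseteq W\text{ with }\pi(S)\le U-1. \tag{4}$$

*Every admissible vector has the form*

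$$\pi_j=q_j-1\quad(j\in T),\qquad \pi_j=q_j\quad(j\in W\setminus T) \tag{5}$$

*for some $T\subseteq W$. Every $T$ with $\rho(T)<\lambda$ gives an admissible vector.*

**Proof.** If $\pi(S)\le U-1$, the point $(S,\emptyset,\pi(S)+1)$ has slack $-1$ and residual capacity $d(S)-\lambda$. So (4) is necessary. Conversely, a point with negative slack has $\pi(S)\le t-1\le U-1$, and its residual capacity is at most $d(S)-\lambda$. So (4) is sufficient.

If $\pi_j\le q_j-2$, then $d_j>c\ge\lambda$, and $S=\{j\}$ violates (4). This proves (5).

For a vector of the form (5), we have $d_j=\rho_j$ on $T$ and $d_j=\rho_j-c$ on $W\setminus T$. Therefore

$$d_j>-c\quad(j\in W),\qquad\qquad d_j\le0\ \text{ or }\ \pi_j=U\quad(j\in W\setminus T). \tag{6}$$

Every set in (4) thus satisfies $d(S)\le\rho(T)$, which gives the last statement. □

Family I of [14] is (2) with $\alpha_j=\gamma=\lceil\max_{i\in W}a_i/c\rceil$ on $W$ and $\alpha_j=0$ elsewhere. Family II replaces $\gamma$ by an integer $\mu$ satisfying

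$$\sum_{j\in W}(a_j-c\mu)^+<\lambda. \tag{7}$$

We take $\mu$ to be the least nonnegative integer satisfying (7), which gives the strongest such inequality. If $W\neq\emptyset$, then $\mu\in\{\gamma-1,\gamma\}$ because $\lambda\le c$.

Let $T_0=\{j\in W:q_j>\mu\}$. For $j\in T_0$, (7) gives $0<a_j-c\mu<c$. Hence $q_j=\mu+1$ and $\rho_j=a_j-c\mu$, and so

$$\rho(T_0)<\lambda. \tag{8}$$

Moreover, if $T\supseteq T_0$ in (5), then $\pi_j\le\mu$ on $W$. In that case every extension of $\pi$ dominates Families I and II.

Now fix an admissible $\pi$, and let $r=K-1+\pi(W)$. A set $S\subseteq W$ *fits* the integer $u$ if

$$u-K+1\le\pi(S)\le u+U.$$

Some set fits each $u\in[-U,r]$: in any ordering of $W$, take the longest prefix $S$ with $\pi(S)\le u+U$. For these $u$ define

$$\Delta(u)=\max\{d(S):S\text{ fits }u\},\qquad g(u)=c(u+1)+\Delta(u)-\lambda. \tag{9}$$

By (3), $g(u)$ is the largest residual capacity of a point $(S,\emptyset,t)$ with slack $u$. In particular $g(r)=b$, attained at the origin, and $g(-1)<0$. It follows that $r\ge0$. We set $g(u)=b$ for $u>r$.

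**Lemma 3.3** *The function $g$ is nondecreasing, and*

$$g(u')\ge g(u)+c(u'-u-|W|)\qquad(-U\le u\le u'\le r). \tag{10}$$

*An extension $\alpha$ of $\pi$ is valid if and only if*

$$a(Q)>g(\alpha(Q)-1)\quad\text{for all }Q\subseteq N\setminus W. \tag{11}$$

**Proof.** Take a set attaining $\Delta(u)$. While $\pi(S)<u'-K+1$, add an item with $\pi_j\ge1$. Since $\pi_j\le U$, the resulting set fits $u'$. Each added item has $d_j>-c$, which gives (10). If $u'=u+1$, at most one item is added, which gives monotonicity.

A point $(S,Q,t)$ violates $I(\alpha)$ exactly when $\pi(S)-t\le\alpha(Q)-1$. It lies in $X$ exactly when $(S,\emptyset,t)$ has residual capacity at least $a(Q)$. Together with monotonicity, this gives (11). □

## 4 Binary-Integer Cover Inequalities

We continue the numbering of the families in [14].

### 4.1 Family III of Binary-Integer Cover Inequalities

Start with $T=\emptyset$ and scan $W$ by nonincreasing $a_j$, adding $j$ to $T$ whenever $\rho(T)+\rho_j<\lambda$. Let $\pi$ be the admissible vector (5).

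Let $L=\{j\in W:a_j>cU\}$ and $\ell=|L|$. The sets $L$ and $T$ are disjoint. Form a list of pairs $(p_i,w_i)$, $i=1,\dots,\nu$, in the following order:

- the pairs $(U,a_j)$, $j\in L$, by nonincreasing $a_j$;
- the single pair $\big(K+\pi(T),\ c(K+\pi(T))\big)$;
- the pairs $(q_j,a_j)$, $j\in W\setminus(L\cup T)$, by nonincreasing $a_j/q_j$.

Let $\Pi_i=p_1+\dots+p_i$ and $A_i=w_1+\dots+w_i$, with $\Pi_0=A_0=0$. Then $\Pi_\nu=r+1$ and $A_\nu=b+\lambda-\rho(T)>b$. Put $\sigma_i=c$ for $i\le\ell+1$, and $\sigma_i=w_i/p_i\le c$ for $i>\ell+1$.

Define $\beta_j=\pi_j$ for $j\in W$. For $j\notin W$, define

$$\beta_j=\max\Big\{\Pi_{i-1},\ \Pi_i-\Big\lceil\frac{A_i-a_j}{\sigma_i}\Big\rceil\Big\},\qquad\text{where }A_{i-1}\le a_j<A_i. \tag{12}$$

Sorting and binary search give $\beta$ in $O(n\log n)$ operations.

**Theorem 4.1** *For every critical cover, the inequality $I(\beta)$ is valid for $X$ and dominates Families I and II. If $I(\alpha)$ is valid, with $\alpha\in\mathbb R_+^n$ and $\alpha_j\le\beta_j$ on $W$, then*

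$$\alpha_j\ge\beta_j-1\quad(j\in W),\qquad\qquad\alpha_j\le\beta_j+1\quad(j\notin W). \tag{13}$$

**Proof.** The items of $T_0$ are scanned first. By (8), $T\supseteq T_0$, which proves dominance.

Define $G(0)=0$, $G(k)=A_\nu$ for $k>r+1$, and

$$G(k)=A_i-\sigma_i(\Pi_i-k)\qquad(\Pi_{i-1}<k\le\Pi_i).$$

Formula (12) says that

$$G(\beta_j)\le a_j<G(\beta_j+1)\qquad(j\notin W). \tag{14}$$

Let $D(i)$ be the sum of the $\min\{i,\ell\}$ largest numbers $d_j=a_j-cU$, $j\in L$. Let $\sigma(h)=\sigma_i$ for $\Pi_{i-1}<h\le\Pi_i$, and $\sigma(h)=0$ for $h>r+1$. Then

$$G(k)=D(\lceil k/U\rceil)+\sum_{h=1}^k\sigma(h)=ck+D(\lceil k/U\rceil)-C(k),\qquad C(k)=\sum_{h=1}^k\big(c-\sigma(h)\big).$$

The functions $D$ and $k\mapsto\lceil k/U\rceil$ are nondecreasing and subadditive, and $\sigma(h)$ is nonincreasing. Hence $G$ is subadditive. We claim that

$$g(k-1)<G(k)\quad(k\ge0),\qquad\qquad G(k)\le g(k)\quad(0\le k\le r). \tag{15}$$

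The first inequality holds for $k>r+1$ because $A_\nu>b$. Let $k\le r+1$, and let $S$ fit $k-1$. Then $|S\cap L|\le\lceil k/U\rceil$ and $d(S\cap T)\le\rho(T)<\lambda$. The remaining part $S^-=S\setminus(L\cup T)$ has $\pi(S^-)\ge k-\Pi_{\ell+1}$.

Split each $j\in W\setminus(L\cup T)$ into $q_j$ units of value $a_j/q_j-c\le0$. The best $(k-\Pi_{\ell+1})^+$ units have total value $-C(k)$, so $d(S^-)\le-C(k)$. Adding the three parts gives $ck+d(S)-\lambda<G(k)$.

For the second inequality, let $\Pi_{i-1}\le k<\Pi_i$. Then $G(k)-ck\le D(i)-C(\Pi_{i-1})$. It suffices to find a set $S$ that fits $k$ and satisfies

$$d(S)\ge D(i)-C(\Pi_{i-1})+\lambda-c.$$

There are three cases.

- If $i\le\ell$, take the first $i$ items of $L$. Then $k<\pi(S)=iU\le k+U$ and $d(S)=D(i)$.
- If $i=\ell+1$, start with $L$ and add items of $T$ until $\pi(S)\ge k-K+1$. This is possible because $k<\Pi_{\ell+1}$. The resulting set fits $k$, and $d(S)\ge D(i)$.
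- If $i>\ell+1$, take $T$ together with the items of the first $i$ pairs. Then $\pi(S)=\Pi_i-K$, so $S$ fits $k$. If $j$ is the item of pair $i$, then $d(S)=D(i)-C(\Pi_{i-1})+\rho(T)+\rho_j-c$. Since the scan rejected $j$, we have $\rho(T)+\rho_j\ge\lambda$.

This proves (15). For $Q\subseteq N\setminus W$ we now have

$$a(Q)\ge\sum_{j\in Q}G(\beta_j)\ge G(\beta(Q))>g(\beta(Q)-1),$$

so $I(\beta)$ is valid by (11).

It remains to prove (13). Let $j\in W$. If $q_j\ge2$, the point $(\{j\},\emptyset,q_j-1)$ has residual capacity $\rho_j+c-\lambda>0$. It forces $\alpha_j\ge q_j-1\ge\beta_j-1$. If $q_j=1$, the bound follows from $\alpha_j\ge0$.

Let $j\notin W$. Then $a_j\le g(\beta_j+1)$, by (14) and (15) if $\beta_j+1\le r$, and by $a_j\le b$ otherwise. So $X$ contains a point $(S,\{j\},t)$ with $\pi(S)-t\le\beta_j+1$. It forces $\alpha_j\le\alpha(S)-t\le\beta_j+1$. □

### 4.2 Properties

In Sections 4.2 to 4.4 we assume $K\ge1$. We show that an inequality which cannot be improved by unit steps, first on $W$ and then outside $W$, defines a facet.

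**Definition 4.2** *An admissible vector is* reduced *if no component can be lowered by one without losing admissibility. A valid extension of it is* saturated *if no component outside $W$ can be raised by one without losing validity.*

**Lemma 4.3** *Let $\pi$ be reduced, with $T$ as in (5). For each $j\in W$ there is a set $B_j$ such that*

$$j\in B_j\subseteq T\cup\{j\},\qquad\pi(B_j)\le U,\qquad d(B_j)\ge\lambda-c.$$

*For $j\in T$ we may take $B_j=\{j\}$.*

**Proof.** For $j\in T$ we have $d_j>0\ge\lambda-c$. For $j\notin T$, lowering $\pi_j$ violates (4) for some set $S$, which must contain $j$. In terms of the original $\pi$, this means $\pi(S)\le U$ and $d(S)+c\ge\lambda$.

Since $\pi_j\ge1$, every $i\in S\setminus(T\cup\{j\})$ has $\pi_i<U$, and so $d_i\le0$ by (6). Deleting these items gives $B_j$. □

**Lemma 4.4** *If $K\ge1$ and $\pi$ is reduced, then $g(u+v)\le g(u)+g(v)$ for all integers $u,v\ge0$.*

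**Proof.** Since $g$ is nondecreasing and constant from $r$ on, we may assume $u+v\le r$. By (9), we must show

$$\Delta(u)+\Delta(v)\ge\Delta(u+v)+\lambda-c. \tag{16}$$

Add to $W$ a collection of $K-1$ dummy items, each with $\pi_j=1$ and $d_j=0$. For $0\le k\le r$, the value $\Delta(k)$ is then the maximum of $d(S)$ subject to $k\le\pi(S)\le k+U$. Let $S$ attain this maximum for $k=u+v$. Call an item *bad* if $d_j<\lambda-c$. A bad item has $d_j<0$.

We first show that if $S$ contains a bad item $j$, then $T\subseteq S$. Suppose that $i\in T\setminus S$. The three sets

$$S\cup\{i\},\qquad (S\cup\{i\})\setminus\{j\},\qquad S\setminus\{j\}$$

all have larger value than $S$. So none of them has its $\pi$-sum in $[k,k+U]$. The first sum is at least $k$, and hence exceeds $k+U$. Each step to the next set removes at most $U$, so the second sum and then the third also exceed $k+U$. This contradicts $\pi(S)\le k+U$.

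Next we construct a partition $S=S'\cup B\cup S''$ such that

$$\pi(S')\le u\le\pi(S')+\pi(B),\qquad\pi(B)\le U,\qquad d(B)\ge\lambda-c. \tag{17}$$

If $S$ has no bad item, let $B^*=\emptyset$. Otherwise let $j$ be a bad item of $S$ with largest $\pi_j$, and let $B^*=B_j$. By the previous paragraph, $B^*\subseteq S$.

Let $S'$ be a maximal subset of $S\setminus B^*$ with $\pi(S')\le u$. If $S'=S\setminus B^*$, take $B=B^*$. Otherwise choose $i\in S\setminus(B^*\cup S')$, so that $\pi(S')+\pi_i>u$. If $i$ is not bad, take $B=\{i\}$. If $i$ is bad, take $B=B^*$, noting that $\pi(B^*)\ge\pi_j\ge\pi_i$. In each case (17) holds.

Put $S_1=S'\cup B$. Then $u\le\pi(S_1)\le u+U$, and so $\pi(S'')\le v+U$. If $\pi(S'')\ge v$, put $S_2=S''$. Otherwise put $S_2=S''\cup B$, for which

$$v\le\pi(S)-\pi(S')=\pi(S_2)<v+U.$$

The sets $S_1$ and $S_2$ are feasible for $\Delta(u)$ and $\Delta(v)$, respectively. The sum $d(S_1)+d(S_2)$ equals $d(S)$ or $d(S)+d(B)$, and both are at least $d(S)+\lambda-c$. This proves (16). □

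For $j\notin W$, let

$$\varphi_j=\min\{u\ge0:\ g(u)\ge a_j\}.$$

**Theorem 4.5** *Let $(W,K)$ be a critical cover with $K\ge1$. If $\alpha$ is a saturated extension of a reduced vector $\pi$, then $I(\alpha)$ defines a facet of $\operatorname{conv}(X)$, and*

$$\varphi_j-1\le\alpha_j\le\varphi_j\qquad(j\notin W). \tag{18}$$

**Proof.** The upper bound is (11) for $Q=\{j\}$. Let $Z=\{j\notin W:\alpha_j=\varphi_j\}$.

Fix $j\notin W$. Since $\alpha_j$ cannot be raised, (11) gives a set $Q\ni j$ with

$$a(Q)\le g(\alpha(Q)). \tag{19}$$

Let $Q_j$ be a smallest such set. If $j\in Z$, then $Q_j=\{j\}$. In general $Q_j\subseteq Z\cup\{j\}$. Indeed, any other item $i\in Q_j$ would have $a_i>g(\alpha_i)$, and by Lemma 4.4 the set $Q_j\setminus\{i\}$ would also satisfy (19).

Suppose that $\alpha_j\le\varphi_j-2$, so that $a_j>g(\alpha_j+1)$. Let $h=\alpha(Q_j\setminus\{j\})$. If $h=0$, then (19) gives $a_j\le g(\alpha_j)$, a contradiction. If $h\ge1$, then Lemma 4.4 gives

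$$a(Q_j\setminus\{j\})<g(h+\alpha_j)-g(\alpha_j+1)\le g(h-1),$$

contrary to (11). This proves (18).

The following $n+1$ points lie in $X$ and have slack zero:

- the point $(\emptyset,\emptyset,0)$;
- for $j\in W$, the point $(B_j,\emptyset,\pi(B_j))$, by (3) and Lemma 4.3;
- for $j\notin W$, a point $(S,Q_j,t)$. Indeed, (19) provides such a point in $X$ with slack at most zero, and validity makes the slack zero.

Subtract the first point from the others, and order the indices as $T$, $W\setminus T$, $Z$, $N\setminus(W\cup Z)$. The $x$-parts of the differences form a triangular matrix with diagonal entries $\pm1$. The points are therefore affinely independent. □

**Corollary 4.6** *If $K\ge1$ and $M=\lfloor b/a_y\rfloor$, there is a facet $I(\alpha)$ of $\operatorname{conv}(X)$ with $\alpha_j=\beta_j$ on $W$ and $\alpha_j\in\{\beta_j,\beta_j+1\}$ outside $W$.*

**Proof.** Let $T$ and $\pi$ be as in Section 4.1, and let $j\in W\setminus T$. Put $S=T\cup\{j\}$. The integer point with $Q=\emptyset$ and $t=\pi(S)$ has residual capacity $\rho(T)+\rho_j-\lambda\ge0$. It therefore satisfies $y\le\lfloor b/c\rfloor=M$ and lies in $X$. Its slack is zero, so $\pi_j$ cannot be lowered.

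By (5), the components in $T$ cannot be lowered either, so $\pi$ is reduced. Raise $\beta$ to a saturated extension, and apply Theorems 4.1 and 4.5. □

### 4.3 Family IV of Binary-Integer Cover Inequalities

Family IV consists of the facets in Theorem 4.5. They can be generated by sequential lifting [19] of $y\le K-1$, with the variables of $W$ first. The usual dynamic programming table has a number of entries proportional to $M$. We show that it can be compressed to a size independent of $M$.

**Theorem 4.7** *Let $(W,K)$ be a critical cover with $K\ge1$. A facet $I(\alpha)$ of $\operatorname{conv}(X)$ that dominates Families I and II can be computed in*

$$O\big(n\,(|W|+1)\min\{M,a_y\}\big)$$

*operations.*

We first describe the table. Suppose that integer coefficients have been chosen on a set $J$. We call this choice *regular* in either of two cases:

- $J\subseteq W$, and the coefficients are the restriction of an admissible vector $\pi$. We then put $R_J=[-U,\,K-1+\pi(J)]$.
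- $J\supsetneq W$, and the coefficients, completed by zeros, form a valid extension of a reduced vector $\pi$. We then put $R_J=[0,r]$.

Define

$$\Delta_J(u)=\max\{d(S)-d(Q):\ S\subseteq J\cap W,\ Q\subseteq J\setminus W,\ \ u-K+1\le\alpha(S)-\alpha(Q)\le u+U\},$$

where an empty maximum is $-\infty$. Thus $\Delta_\emptyset=0$ on $[-U,K-1]$, and $\Delta_W=\Delta$. For $j\notin J$,

$$\Delta_{J\cup\{j\}}(u)=\begin{cases}\max\{\Delta_J(u),\ \Delta_J(u-\alpha_j)+d_j\},& j\in W,\\[2pt] \max\{\Delta_J(u),\ \Delta_J(u+\alpha_j)-d_j\},& j\notin W.\end{cases} \tag{20}$$

When $W$ is processed first, evaluating (20) on $R_{J\cup\{j\}}$ uses finite values of $\Delta_J$ only on $R_J$.

A *piece* of a function is a maximal interval of integers on which it is constant. For use in Section 4.4, the next lemma allows the values $d_j$ to be rounded.

**Lemma 4.8** *Consider a regular choice of coefficients on $J$ and an integer $m\ge1$. Let $\tilde d_j$, $j\in J$, be multiples of $c/m$ with $\sum_{j\in J}|\tilde d_j-d_j|\le c$. Define $\tilde\Delta_J$ as $\Delta_J$, with $\tilde d$ in place of $d$. Then $\tilde\Delta_J$ has $O((|W|+1)\min\{M,m\})$ pieces on $R_J$.*

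**Proof.** *Step 1: a greedy estimate for $J\subseteq W$.* Let $L'=\{j\in J:d_j\ge2c\}$. By (4), $\pi_j=U$ on $L'$. Order $J$ by listing $L'$ by nonincreasing $d_j$, then the items with $\pi_j=0$, and then the rest by nonincreasing $d_j/\pi_j$. Let $\hat\Delta(u)$ be the largest value $d(P)$ of a prefix $P$ that fits $u$. We claim that

$$\hat\Delta(u)\le\Delta_J(u)\le\hat\Delta(u)+2c\qquad(u\in R_J). \tag{21}$$

Only the upper bound needs proof. Let $S$ attain $\Delta_J(u)$, and put $l=\min\{|L'|,\lfloor u/U\rfloor+1\}$. Clearly $|S\cap L'|\le l$.

Suppose that $|S\cap L'|<l$, and pick $i\in L'\setminus S$. If some $j\in S\setminus L'$ has $\pi_j=U$, exchanging it for $i$ improves $S$. Otherwise add $i$, and delete items of $S\setminus L'$ one at a time until the $\pi$-sum is at most $u+U$. The resulting set fits $u$. If anything was deleted, then the last deleted item has $\pi$-sum at most $U-1$, and so does the set of earlier deleted items. By (4), the value lost is less than $2c\le d_i$. So $S$ is improved again, a contradiction.

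Hence $|S\cap L'|=l$. If $l=\lfloor u/U\rfloor+1$, then $\pi(S\setminus L')\le U-1$, so $d(S\setminus L')<c$. The first $l$ items form a prefix that fits $u$, and (21) follows.

Otherwise $S\supseteq L'$. Let $P$ be the longest prefix with $\pi(P)\le\pi(S)$. If $P=J$, the items missing from $S$ have $\pi_j=0$ and $d_j>0$. Then $J$ fits $u$ and $d(S)\le d(J)$.

If $P\ne J$, let $P'$ be the next prefix. The fractional knapsack bound on $J\setminus L'$, with prescribed $\pi$-sum, gives $d(S)\le\max\{d(P),d(P')\}$. We have $\pi(P)\le\pi(S)<\pi(P')\le\pi(P)+M$, and the sums that fit $u$ are $M+1$ consecutive integers. So one of $P$ and $P'$ fits $u$. Since $|d(P)-d(P')|<2c$, this proves (21).

*Step 2: the case $J\supsetneq W$.* Let $0\le u<r$, let $(S,Q)$ attain $\Delta_J(u)$, and put $h=\alpha(Q)$. Then $S$ fits $u+h$, so

$$c(u+1)+\Delta_J(u)-\lambda\le g(u+h)-a(Q)\le g(u+1).$$

For $h=0$, the last inequality follows from monotonicity. For $h\ge1$, it follows from $a(Q)>g(h-1)$ and Lemma 4.4. Thus $\Delta(u)\le\Delta_J(u)\le\Delta(u+1)+c$. With $\hat\Delta$ formed from $W$, we obtain

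$$\hat\Delta(u)\le\Delta_J(u)\le\hat\Delta(u+1)+3c. \tag{22}$$

*Step 3: counting pieces.* Each prefix fits an interval of values of $u$, so $\hat\Delta$ has $O(|W|+1)$ pieces. The range $R_J$ contains at most $(|W|+1)(M+1)$ integers. We may therefore split it into $O(|W|+1)$ intervals of at most $M+1$ integers, on each of which $\hat\Delta$ is constant.

Fix one such interval. By (21) or (22), $\Delta_J$ varies by at most $3c$ on it, apart possibly from its last point. Since $|\tilde\Delta_J-\Delta_J|\le c$, the function $\tilde\Delta_J$ takes at most $5m+2$ values there.

Each pair $(S,Q)$ is feasible for exactly $M+1$ consecutive values of $u$. These meet our interval in an initial or a final segment, possibly empty. On the interval, $\tilde\Delta_J$ is thus the maximum of a nonincreasing and a nondecreasing function. It is first nonincreasing and then nondecreasing, so each value occupies at most two pieces. The interval has at most $\min\{M+1,\,10m+4\}$ pieces. □

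**Proof of Theorem 4.7.** Process $T_0$, then the rest of $W$, and then $N\setminus W$, in any order within each group. Let $J$ be the set already processed.

For $j\in W$, the choice $\pi_j=q_j-1$ preserves (4) on the subsets of $J\cup\{j\}$ if and only if

$$\Delta_J(-q_j)+\rho_j<\lambda. \tag{23}$$

Make this choice if (23) holds, and set $\pi_j=q_j$ otherwise. By (6), giving items the coefficient $q_j$ never destroys (4), so all intermediate choices are regular.

By (8), each item of $T_0$ passes the test. A set that causes an item to fail still prevents lowering its coefficient at the end. With (5), this shows that the final $\pi$ is reduced and has $T\supseteq T_0$.

Now let $j\notin W$. A point of $X$ violating the inequality with $\alpha_j=v$ must have $x_j=1$. Setting $x_j=0$ gives a point with slack in $[0,v-1]$ and residual capacity at least $a_j$, and this step can be reversed. Hence an integer coefficient $v\ge1$ is valid if and only if

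$$\max_{0\le u\le\min\{v-1,\,r\}}\{c(u+1)+\Delta_J(u)\}-a_j<\lambda. \tag{24}$$

We take the largest valid coefficient,

$$\alpha_j=\min\{u\in[0,r]:\ c(u+1)+\Delta_J(u)-\lambda\ge a_j\}.$$

It exists because $g(r)=b\ge a_j$. The final extension is saturated. It defines a facet by Theorem 4.5, and it dominates Families I and II because $T\supseteq T_0$.

Store each $\Delta_J$ as a sorted list of pieces. One update (20) merges two such lists, and one scan determines the next coefficient. Lemma 4.8, with $m=c$ and $\tilde d=d$, bounds the cost of each of the $n$ steps by $O((|W|+1)\min\{M,c\})$. □

### 4.4 Complexity of Generating a Facet

Fix $a$, $c$, $M$, $W$ and $K\ge1$. The cover is critical for the $c$ right-hand sides

$$b=a(W)+cK-\lambda,\qquad\lambda=1,\dots,c.$$

If $a_j\ge c$ on $W$, it is minimal for all of them. Let $\Omega$ consist of those values that satisfy the standing assumptions $a_j\le b$ and $cM\le b$.

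**Theorem 4.9** *There is a deterministic algorithm that, for every $b\in\Omega$, returns a facet of $\operatorname{conv}(X)$ dominating Families I and II. Its numbers of operations, summed over $b\in\Omega$, total $O(a_y\,n^9\log(2a_y))$. In particular, if $|\Omega|=a_y$ and $b$ is uniform on $\Omega$, the expected number of operations is $O(n^9\log(2a_y))$.*

A fixed lifting order may lead to different tests for different right-hand sides. We instead always make the unit improvement that needs the smallest $\lambda$. All right-hand sides then share polynomially many tests, and few of them lie close to a test threshold.

**Proof.** We describe an *attempt* with integer precision $m$, where $n\le m\le c$. Put $\eta=c/m$. Round $a_j$ to a multiple $\tilde a_j$ of $\eta$, upward for $j\in W$ and downward otherwise. Use $\tilde d_j=\tilde a_j-c\alpha_j$ in (20). Lemma 4.8 applies, and

$$\Delta_J\le\tilde\Delta_J\le\Delta_J+n\eta.$$

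An attempt has two phases, each a sequence of unit moves.

*Phase 1* starts from (5) with $T=T_0$. A move lowers some $\pi_j$ from $q_j$ to $q_j-1$. Its threshold $\tau$ is the left side of (23), with $J=W\setminus\{j\}$.

*Phase 2* keeps the resulting $\pi$. It starts from

$$\alpha_j=(\psi_j-1)^+,\qquad\psi_j=\min\{u\in[0,r]:\ c(u+1)+\tilde\Delta_W(u)\ge a_j\}\qquad(j\notin W).$$

A move raises some $\alpha_j$, $j\notin W$, by one. Its threshold $\tau$ is the left side of (24), with $J=N\setminus\{j\}$ and $v=\alpha_j+1$.

In either phase, a move preserves validity exactly when $\tau<\lambda$. The same expression with the rounded weights gives a number $\tilde\tau$ with $\tau\le\tilde\tau\le\tau+n\eta$. If there is no move, the phase ends. Otherwise select the move with least $\tilde\tau$, breaking ties by index, and proceed as follows:

- if $\tilde\tau<\lambda$, make the move;
- if $\tilde\tau\ge\lambda+n\eta$, end the phase, since no move is valid;
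- otherwise, abort the attempt.

*Correctness.* Phase 1 starts from an admissible vector by (8), and if it ends, then $\pi$ is reduced. We have $\psi_j\le\varphi_j$. By (18), the starting vector of Phase 2 lies below any saturated extension of $\pi$, so it is valid. An attempt that does not abort therefore ends with a saturated extension, which defines a facet by Theorem 4.5. Dominance follows from $T\supseteq T_0$.

*Cost of an attempt.* Phase 1 makes at most $|W|$ moves. In Phase 2,

$$g(\psi_j)\ge a_j-n\eta-\lambda\ge a_j-2c.$$

By (10) and $\varphi_j\le r$, this gives $\varphi_j\le\psi_j+|W|+2$. So Phase 2 makes at most $n(|W|+3)$ moves.

Each selection examines at most $n$ moves. Each of these needs one table for a regular choice of coefficients, which is built in $O(n^2m)$ operations. An attempt thus costs $O(n^5m)$.

*Number of aborts.* Fix $m$ and let $b$ vary over $\Omega$. Given the phase and the current vector, neither the selected move nor its $\tilde\tau$ depends on $b$.

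Phase 1 has at most two starting vectors, because $\mu$ takes at most two values. All its runs are therefore initial segments of two fixed sequences, containing $O(n)$ vectors in total. Given $\pi$, the start of Phase 2 is also independent of $b$. So the runs of Phase 2 from this $\pi$ are initial segments of one sequence of $O(n^2)$ vectors.

Altogether, only $O(n^3)$ values $\tilde\tau$ are ever selected. An abort requires $\tilde\tau-n\eta<\lambda\le\tilde\tau$ for one of them. Since $\eta\ge1$, the attempt aborts for $O(n^4c/m)$ right-hand sides.

*The algorithm.* Make attempts with $m=n,2n,4n,\dots$ as long as $m\le c$, stopping at the first success. If none succeeds, use Theorem 4.7. If $c<n$, the latter costs $O(n^3)$ and there is nothing more to prove.

Otherwise, sum the costs over $\Omega$. The first attempt contributes $O(cn^6)$. Each of the $O(\log(2c))$ later attempts contributes

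$$O(n^4c/m)\cdot O(n^5m)=O(cn^9).$$

The last precision exceeds $c/2$, so only $O(n^4)$ right-hand sides reach Theorem 4.7. They contribute $O(cn^6)$. □

The averaging cannot be dispensed with unless P = NP, even if facets of any form are accepted. For the quantitative statement we use a theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Under SETH, for every $\varepsilon>0$ there is $\delta>0$ such that Subset Sum with $n$ items and target $H$ cannot be solved in time $O(H^{1-\varepsilon}2^{\delta n})$.

**Theorem 4.10** *Given $X$ and a minimal cover with $K=1$, it is NP-hard to find a facet of $\operatorname{conv}(X)$ that cuts off the cover point. Under SETH, there is no $\varepsilon>0$ for which this can be done in time $(M+a_y)^{1-\varepsilon}$ times a polynomial in the input length.*

**Proof.** Take a Subset Sum instance with positive integers $s_1,\dots,s_n$ and target $H$. We may assume $s_j\le H<s(N)$. Set

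$$a_j=(nH+1)s_j,\qquad a_y=H,\qquad b=a(N),\qquad M=n(H+1).$$

The standing assumptions hold, and $(N,1)$ is a minimal cover with $\lambda=H$. With $S=\{j:x_j=0\}$, the knapsack constraint reads $y\le n\,s(S)+\lfloor s(S)/H\rfloor$. Consider the inequality

$$y\le n\sum_{j\in N}s_j(1-x_j). \tag{25}$$

If some set has $s(S)=H$, the corresponding point with $y=nH+1$ lies in $X$, and (25) is invalid.

Suppose that there is no such set. Then $X$ is described by $0\le y\le\min\{M,\,n\,s(S)\}$. A facet cutting off the cover point $(\mathbf 1,1)$ is satisfied by $(\mathbf 1,0)$, so it can be written as

$$y\le\omega_0+\sum_{j\in N}\omega_j(1-x_j),\qquad0\le\omega_0<1.$$

The point with $S=\{j\}$ and $y=ns_j$ gives $\omega_j>ns_j-1$. If $s(S)\ge H+2$, then

$$\omega_0+\omega(S)>n\,s(S)-n\ge M,$$

so no point with this $S$ lies on the facet. If $s(S)\le H+1$, a point on the facet has the largest feasible value of $y$, which is $n\,s(S)$. The facet thus lies in the hyperplane of (25). By full dimensionality, its inequality is (25) up to scaling.

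Consequently, the facet returned is (25) if and only if the Subset Sum instance has no solution. This proves NP-hardness. Since $M+a_y=O(nH)$ and all numbers have $O(\log(nH))$ bits, the second statement follows from [1]. □

When the Subset Sum instance has no solution, (25) dominates every valid inequality of the form (2). So it is also NP-hard to compute an undominated valid inequality of that form. Unless P = NP, no polynomial-time construction can replace the one unit in (13) by zero.

### 4.5 Comparison with Other Valid Inequalities

#### 4.5.1 Lifted Cover Inequalities for 0-1 Knapsack Constraints

For a minimal cover with $M=K=1$, formula (12) is that of Balas [6]. The bounds (13) and (18) extend the one-unit bounds of Balas and Zemel [7] to a bounded integer variable. The validity proof of Theorem 4.1 follows the principle of sequence-independent lifting [12, 20]. Refinements of Balas' formula in the binary case are given in [15, 18].

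The bound in terms of $M$ in Theorem 4.7 is what Zemel's dynamic program [21] gives. The new part is the bound in terms of $a_y$. The restriction that $W$ be lifted first matters: Chen and Dai [11] show that lifting in an arbitrary prescribed order is NP-hard already for binary variables. In Theorem 4.10, by contrast, neither an order nor a method is prescribed.

#### 4.5.2 Inequalities for the Unsplittable Flow Arc Set

The choice of a maximal set $T$ with $\rho(T)<\lambda$ in Section 4.1 adapts the maximal $c$-strong inequalities of Brockmüller, Günlük and Wolsey [9]. Atamtürk and Rajan [5] construct lifted cover inequalities for the arc set in $O(n^3)$ time when the integer variable is lifted first; see also van Hoesel et al. [13].

Their inequalities are valid for $X$, but they do not exploit the two bounds on $y$. The upper bound introduces the side constraint $\pi(S)\le U-1$ in (4). This constraint permits smaller coefficients, and it is also the source of the hardness in Theorem 4.10.

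#### 4.5.3 Inequalities for General Integer Variables

The closest construction is the two-phase lifting of a one-variable inequality by Atamtürk [2, 3], recently extended to nonlinear sets by Li, Wang, Chen and Dai [16]. These papers treat more general sets, with a continuous variable. In general they approximate the second-phase lifting function, and they guarantee facets under conditions on the data. For (1), we work with the exact function and obtain a facet from every critical cover with $K\ge1$.

Chen, Chen and Dai [10] give coefficient bounds, NP-hardness and a pseudo-polynomial algorithm for sequential lifting in the integer knapsack cover polyhedron.

Mixed-integer rounding [17], mingling [4] and the Convex Hull inequalities of [14] can give fractional coefficients when the coefficient of $y$ is one. We do not claim that Families III and IV dominate these inequalities.

#### 4.5.4 Algorithms with Increasing Precision

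The idea of rerunning a pseudo-polynomial algorithm at increasing precision, until its answer can be certified, is taken from Beier and Vöcking [8]. Their analysis perturbs the coefficients. In Theorem 4.9 only $b$ varies, and the analysis rests on the common sequences of unit moves.

## 5 Application

We illustrate the constructions on the constraint

$$57x_1+23x_2+14x_3+40x_4+66x_5+10y\le109,\qquad0\le y\le4.$$

The pair $(W,K)=(\{1,2,3\},2)$ is a minimal cover with $\lambda=5$. Here $\gamma=\mu=6$, so Families I and II both give

$$6x_1+6x_2+6x_3+y\le19.$$

Only one point of $X$ satisfies this at equality.

For Family III we have $U=3$, $q=(3,3,2)$, $\rho=(37,3,4)$, $T=\{2\}$ and $L=\{1\}$. The list of pairs is $(3,57),(4,40),(2,14)$. Formula (12) yields

$$3x_1+2x_2+2x_3+x_4+3x_5+y\le8.$$

For Family IV, item 3 also passes the test (23). Although $\rho_2+\rho_3\ge\lambda$, the set $\{2,3\}$ has $\pi$-sum $3>U-1$ after both coefficients are lowered. Thus $\pi=(3,2,1)$, $r=7$, and

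$$(g(0),\dots,g(7))=(32,46,56,69,79,89,99,109).$$

This gives $\varphi_4=1$ and $\varphi_5=3$. By (11), both values can be used together, since $a_4+a_5=106>g(3)$. We obtain the facet

$$3x_1+2x_2+x_3+x_4+3x_5+y\le7.$$

The point $x=(1,0,0,0,0)$, $y=5$ satisfies the knapsack constraint and violates this facet. Hence no method that disregards the upper bound on $y$ can produce it.

## 6 Conclusion

The binary-integer cover inequalities of [14] can always be replaced by a dominating closed-form inequality that leaves at most one unit of improvement in each coefficient. When $K\ge1$, they can be replaced by a dominating facet of the whole convex hull.

The cost of this facet is quadratic in $n$ and linear in $\min\{M,a_y\}$, and under SETH the latter exponent is optimal. Although finding a facet that cuts off the cover is NP-hard, it takes polynomial time on average over the $a_y$ right-hand sides associated with the cover.

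We have not tried to optimize the exponent of $n$ in the average-case bound, and we have not tested the new inequalities in a branch-and-cut code.
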